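\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BH}{\textsf{BH}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Inf}{Inf}

\title{Learning low-degree quantum channels without the\\
Bohnenblust--Hille inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Dutt, Escudero Guti\'errez and Palazuelos proved that an $n$-qubit
channel of Pauli degree $d$ can be learned to $\ell_2$-error $\eps$ with
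$\exp(\widetilde O(d^2+d\log(1/\eps)))$ queries, whatever the value of $n$. Their
proof rests on the Bohnenblust--Hille inequality for the Boolean cube. We give
$(i)$ a short, self-contained proof of their theorem, whose only tools are the maximum
principle, Cauchy's estimate, and the inequalities of H\"older and Hoeffding, and
$(ii)$ as a by-product, proofs of their Bohnenblust--Hille inequalities for channels and
for completely bounded tensors, in which one application of AM--GM replaces Blei's
inequality.
\end{abstract}

\section{Introduction}

A bounded function of degree $d$ on $\{-1,1\}^n$ has $O(n^d)$ Fourier coefficients, and
the algorithm of Linial, Mansour and Nisan~\cite{LMN} learns it by estimating all of
them. Eskenazis and Ivanisvili~\cite{EI} saw that only a number of coefficients
independent of $n$ matter. They deduced this from the Bohnenblust--Hille ($\BH$)
inequality, which bounds the $\ell_{2d/(d+1)}$-norm of the coefficients in terms of $d$
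alone. Non-commutative $\BH$ inequalities brought the method to
observables~\cite{HCP,VZ}. Arunachalam, Dutt, Escudero Guti\'errez and
Palazuelos~\cite{ADEP} then brought it to channels, where they found that even the
number of queries is independent of $n$.

The analytic core of their proof is imported. They reduce to the Boolean $\BH$
inequality of Defant, Masty{\l}o and P\'erez~\cite{DMP}, whose proof combines Blei's
mixed-norm inequality, hypercontractivity, polarization and a decomposition into
homogeneous parts. Later work has made the Boolean constant polynomial in
$d$~\cite{Iva,STV} and has proved operator inequalities directly, by decoupling and
Blei's inequality~\cite{DG,PT}. To our knowledge, however, the learning theorem for
channels has only been proved by way of a $\BH$ inequality. This leads us to ask:

\begin{quote}
\centering
\emph{Is there an elementary reason why the cost of learning a low-degree channel does
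not grow with the number of qubits?}
\end{quote}
There is one. Such a channel essentially acts on few qubits, and these qubits show up
often when its Choi state is measured in the Bell basis.

\subsection{Technical contribution: Influences in place of coefficients}

For a multilinear polynomial $f(z)=\sum_S c_S\prod_{j\in S}z_j$, the \emph{influence} of
the variable $z_j$ is $\Inf_j(f)=\sum_{S\ni j}|c_S|^2$. The one analytic fact we need is
that a bounded $f$ of degree $d$ satisfies
\begin{equation}\label{eq:intro}
  \sum_j\sqrt{\Inf_j(f)}\le 2^{O(d)}.
\end{equation}
Thus the variables of influence below $\tau$ have total influence at most
$2^{O(d)}\sqrt\tau$, and can all be discarded. Since we discard variables instead of
individual coefficients, the exponent $2d/(d+1)$ never appears. We also need no
polarization, decoupling or homogeneous parts.

Inequality~\eqref{eq:intro} is not new. On the Boolean cube it follows from
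hypercontractivity and the bounds on $L_1$-influences of Ba\v{c}kurs and
Bavarian~\cite{BB} and of Filmus, Hatami, Keller and Lifshitz~\cite{FHKL}. The latter
combine these two ingredients for transitive functions in their Proposition~3.18. We
follow the same plan, but on the complex torus. There the gradient bound is Cauchy's
estimate, and hypercontractivity is replaced by the familiar count of divisors in a
fourth moment. We reach the torus by Bernstein's classical argument for the growth of a
polynomial off an interval. The whole proof takes half a page (Lemma~\ref{lem:root}).

\subsection{Result 1: Learning channels}

Write an $n$-qubit superoperator in the Pauli basis as
\[
  \Phi(\rho)=\sum_{x,y\in\{0,1,2,3\}^n}\widehat\Phi(x,y)\,\sigma_x\rho\,\sigma_y,
  \qquad\text{and let}\qquad
  \norm{\Phi}_2^2=\sum_{x,y}|\widehat\Phi(x,y)|^2 .
\]
It has \emph{degree at most $d$} if $\widehat\Phi(x,y)=0$ whenever $|x|+|y|>d$, where
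$|x|$ counts the non-zero entries of $x$. As in~\cite{ADEP}, a query applies $\Phi$ to
$n$ qubits of a state chosen by the learner, who then measures the result. Our main
result is a new proof of \cite[Theorem~1]{ADEP}.

\begin{restatable}{theorem}{learnchannels}\label{thm:main}
Let $d\ge1$ and $\eps,\delta\in(0,1/2]$. There is an algorithm that makes
\[
  \exp\big(O(d^2+d\log(1/\eps))\big)\cdot\log(1/\delta)
\]
queries to an unknown $n$-qubit channel $\Phi$ of degree at most $d$ and, with
probability at least $1-\delta$, outputs the Pauli coefficients of a superoperator
$\widetilde\Phi$ with $\norm{\Phi-\widetilde\Phi}_2\le\eps$.
\end{restatable}

\noindent The proof has three steps.
\begin{enumerate}
\item Evaluating $\Phi$ on product states gives a bounded polynomial with coefficients
$\widehat\Phi(x,y)$, whose variables stand for single-qubit Paulis. This reduction is due
to Volberg and Zhang~\cite{VZ} for operators and to \cite[Lemma~11]{ADEP} for
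superoperators. We verify it by convexity.
\item The influence of a single-qubit Pauli is at most the probability that it occurs in
a Bell sample. By~\eqref{eq:intro}, the rarely seen ones can be ignored.
\item A sample contains at most $d/2$ single-qubit Paulis, so few are seen often. We
estimate all the coefficients built from those.
\end{enumerate}

\paragraph{Remark on juntas.}
Step~2 is a junta theorem. Its classical ancestor is the theorem of Dinur, Friedgut,
Kindler and O'Donnell~\cite{DFKO}, which Eskenazis, Ivanisvili and Streck~\cite{EIS}
used for learning; see also \cite[Section~4]{KK} for the low-degree case. For operators,
a junta theorem is deduced \emph{from} the $\BH$ inequality in
\cite[Corollary~1.6]{VZ}. Finding the relevant qubits of a channel by sampling is the
approach of Bao and Yao~\cite{BY} to exact juntas. What we add is the observation that
this route gives Theorem~\ref{thm:main} in full, with an elementary proof of every step.

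\subsection{Result 2: Bohnenblust--Hille inequalities}

Although we do not use them, the two $\BH$ inequalities of
\cite[Theorems~12 and~19]{ADEP} are now only a few lines away. The norms below are
defined in Sections~\ref{sec:prelim} and~\ref{sec:BH}.

\begin{restatable}{theorem}{BHthm}\label{thm:BH}
Let $d\ge1$ and $\mathbb K\in\{\mathbb R,\mathbb C\}$.
\begin{enumerate}
\item[(a)] Every superoperator $\Phi$ of degree at most $d$ satisfies
$\norm{\widehat\Phi}_{\frac{2d}{d+1}}\le3\cdot24^d\,\norm{\Phi}_{S_1\to S_\infty}$.
\item[(b)] Every $d$-linear form $T:(\mathbb K^n)^d\to\mathbb K$ satisfies
$\norm{\widehat T}_{\frac{2d}{d+1}}\le\norm{T}_{\mathrm{cb}}$.
\end{enumerate}
\end{restatable}

\noindent For further inequalities for completely bounded polynomials, including bounds
on the left side of~\eqref{eq:intro}, see~\cite{ADEP2,ESP}.

\section{Preliminaries}\label{sec:prelim}

We write $\mathbb T$ for the unit circle and $z^S=\prod_{j\in S}z_j$. The elements of
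$\Lambda=[n]\times[3]$ are called \emph{letters}. We identify $x\in\{0,1,2,3\}^n$ with its
set of letters $\{(i,x_i):x_i\ne0\}$, which has size $|x|$.

\paragraph{The Choi state.}
Let $\ket\Omega$ consist of $n$ EPR pairs. The vectors
$\ket x=(\sigma_x\otimes I)\ket\Omega$ form the orthonormal \emph{Bell basis}. One query
to a channel $\Phi$ prepares the state
\[
  (\Phi\otimes\mathrm{id})(\ket\Omega\bra\Omega)
  =\sum_{x,y}\widehat\Phi(x,y)\ket x\bra y,
\]
which we also call $\widehat\Phi$ (cf.~\cite{BY}). Measuring it in the Bell basis gives a
sample from $p(x)=\widehat\Phi(x,x)$. Since $\widehat\Phi$ is positive semidefinite,
\begin{equation}\label{eq:psd}
  |\widehat\Phi(x,y)|^2=|\widehat\Phi(y,x)|^2\le p(x)\,p(y).
\end{equation}
If $\Phi$ has degree at most $d$, then $p$ is supported on strings with $|x|\le d/2$.

\paragraph{Channels are bounded.}
The norm $\norm\Phi_{S_1\to S_\infty}$ is the maximum of
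$\norm{\Phi(\ket\psi\bra\varphi)}_{\mathrm{op}}$ over unit vectors $\psi,\varphi$. It is at
most $1$ for a channel. Indeed, the Kraus operators satisfy $\sum_rK_r^*K_r=I$, so
Cauchy--Schwarz gives
$\norm{\Phi(\ket\psi\bra\varphi)}_{\mathrm{op}}\le\sum_r\norm{K_r\psi}\norm{K_r\varphi}\le1$.

\section{Learning low-degree channels}

We first prove~\eqref{eq:intro} and transfer it to channels. We then give the algorithm.

\subsection{An influence inequality for channels}

\begin{lemma}\label{lem:root}
Let $f$ be a multilinear polynomial of degree at most $d$ with complex coefficients. If
$|f|\le1$ on $[-3,3]^m$, then $\sum_{j=1}^m\sqrt{\Inf_j(f)}\le4^d$.
\end{lemma}

\begin{proof}
\emph{Complex inputs.} Let $z\in\mathbb C^m$ with all $|z_j|\le2$. The real-linear map
$w\mapsto2w+\bar w/2$ of $\mathbb C$ stretches lengths by at least $3/2$, so we can write
$z=2w+\bar w/2$ with all $|w_j|\le4/3$. The function
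\[
  h(\lambda)=\lambda^d f(w/\lambda+\lambda\bar w)
\]
is a polynomial in $\lambda$. For $\lambda\in\mathbb T$ the argument of $f$ is
$2\operatorname{Re}(w/\lambda)\in[-3,3]^m$, so $|h(\lambda)|\le1$. By the maximum
principle, $|f(z)|=2^d|h(1/2)|\le2^d$.

\emph{The gradient.} Given $z\in\mathbb T^m$, choose $\omega\in\mathbb T^m$ with
$\omega_j\partial_jf(z)=|\partial_jf(z)|$. We have just shown that
$t\mapsto f(z+t\omega)$ is bounded by $2^d$ on the unit disc. Cauchy's estimate for its
derivative at $0$ reads
\begin{equation}\label{eq:grad}
  \sum_j|\partial_jf(z)|\le2^d .
\end{equation}

\emph{Averaging.} Let $z$ be uniform on $\mathbb T^m$, so that distinct monomials are
orthonormal. Put $g=\partial_jf=\sum_Sg_Sz^S$, and note that $\mathbb E|g|^2=\Inf_j(f)$. A
monomial $\mu$ of degree at most $2d$ has at most $4^d$ divisors, so by Cauchy--Schwarz
\[
  \mathbb E|g|^4=\mathbb E|g^2|^2
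  =\sum_\mu\Big|\sum_{S,S':\,z^Sz^{S'}=\mu}g_Sg_{S'}\Big|^2
  \le4^d\sum_{S,S'}|g_S|^2|g_{S'}|^2=4^d\big(\mathbb E|g|^2\big)^2 .
\]
H\"older's inequality $(\mathbb E|g|^2)^3\le(\mathbb E|g|)^2\,\mathbb E|g|^4$ now gives
$\sqrt{\Inf_j(f)}\le2^d\,\mathbb E|\partial_jf|$. Sum over $j$ and
apply~\eqref{eq:grad}.
\end{proof}

To a superoperator $\Phi$ we attach a multilinear polynomial in the $6n$ variables
$(u_j,v_j)_{j\in\Lambda}$,
\[
  F(u,v)=\sum_{x,y}\widehat\Phi(x,y)\,u^xv^y .
\]
Distinct pairs $(x,y)$ give distinct monomials, and $F$ has the same degree as $\Phi$.

\begin{lemma}\label{lem:channel}
Let $\Phi$ have degree at most $d$ and $\norm\Phi_{S_1\to S_\infty}\le1$. Then $|F|\le1$ on
$[-\frac12,\frac12]^{6n}$, and the square roots of the $6n$ influences of $F$ sum to at
most $24^d$.
\end{lemma}

\begin{proof}
For $u\in[-\frac12,\frac12]^\Lambda$, let
$\rho_u=\bigotimes_{i}\frac12\big(I+\sum_{a=1}^3u_{(i,a)}\sigma_a\big)$. This is a state,
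as each Bloch vector has length at most $\sqrt3/2$, and $\Tr[\sigma_x\rho_u]=u^x$. Writing
$\rho_u$ and $\rho_v$ as mixtures of pure states shows that $F(u,v)$ is a convex
combination of numbers
\[
  \sum_{x,y}\widehat\Phi(x,y)\bra\psi\sigma_x\ket\psi\bra\varphi\sigma_y\ket\varphi
  =\bra\psi\,\Phi(\ket\psi\bra\varphi)\,\ket\varphi ,
\]
each of modulus at most $1$. Hence Lemma~\ref{lem:root} applies to $f(z)=F(z/6)$. The
coefficients of $F$ exceed those of $f$ in modulus by a factor of at most $6^d$.
\end{proof}

\subsection{The learning algorithm}

\learnchannels*

\begin{proof}
Run Algorithm~\ref{alg} with the parameters
\[
  \tau=\frac{\eps^4}{16\cdot24^{2d}},\qquad
  M=\Big(\frac{2d}{\tau}\Big)^{d/2},\qquad
  T_1=\Big\lceil\frac{2}{\tau^2}\ln\frac{d}{\tau\delta}\Big\rceil,\qquad
  T_2=\Big\lceil\frac{8M^2}{\eps^2}\ln\frac{8M^2}{\delta}\Big\rceil .
\]

\begin{algorithm}[H]
\caption{Learning a channel from its frequent letters}\label{alg}
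\textbf{Input}: Query access to a channel $\Phi$ of degree at most $d$
\begin{algorithmic}[1]
\State Draw $T_1$ samples from $p$. Let $J$ be the set of letters that occur in at least
$\tau T_1/2$ of them, and let $\X=\{x\in\{0,1,2,3\}^n: x\subseteq J,\ |x|\le d/2\}$.
\For{$x,y\in\X$}
\State With $E=\ket y\bra x$, measure each of the observables $(E+E^*)/2$ and
$(E-E^*)/(2\mathrm i)$ on $T_2$ fresh copies of $\widehat\Phi$. Call the two empirical
means $\alpha_{xy}$ and $\beta_{xy}$.
\EndFor
\end{algorithmic}
\textbf{Output}:
$\widetilde\Phi(\rho)=\sum_{x,y\in\X}(\alpha_{xy}+\mathrm i\beta_{xy})\,\sigma_x\rho\,\sigma_y$
\end{algorithm}

\emph{Number of queries.} Each sample has at most $d/2$ letters. So we always have
$|J|\le d/\tau$ and $|\X|\le(1+|J|)^{d/2}\le M$. The number of queries is therefore at most
\[
  T_1+2M^2T_2\le2^{O(d^2)}\,\eps^{-8d-2}\log\frac1{\eps\delta},
\]
which is within the stated bound.

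\emph{Discarded coefficients.} Let $q_j=\Pr_{x\sim p}[j\in x]$. Since $\sum_jq_j\le d/2$,
at most $d/(2\tau)$ letters have $q_j\ge\tau$. By Hoeffding's inequality, each of them is
left out of $J$ with probability at most $e^{-T_1\tau^2/2}\le\tau\delta/d$. Thus, except
with probability $\delta/2$, every $j\notin J$ has $q_j<\tau$. Assume that this holds.

Let $I_j$ be the influence of the variable $u_j$ on $F$. By~\eqref{eq:psd},
\[
  I_j=\sum_{x\ni j}\sum_y|\widehat\Phi(x,y)|^2\le\sum_{x\ni j}\sum_yp(x)p(y)=q_j .
\]
Also by~\eqref{eq:psd}, a non-zero coefficient has $|x|,|y|\le d/2$. If it is discarded,
then $x$ or $y$ must contain a letter outside $J$. By symmetry and
Lemma~\ref{lem:channel},
\begin{equation}\label{eq:tail}
  \sum_{(x,y)\notin\X\times\X}|\widehat\Phi(x,y)|^2
  \le2\sum_{j\notin J}I_j
  \le2\sqrt\tau\sum_j\sqrt{I_j}
  \le2\sqrt\tau\cdot24^d=\frac{\eps^2}2 .
\end{equation}

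\emph{Estimated coefficients.} Fix $J$. The two observables in line~3 have norm at most
$1$, and their expectations are the real and imaginary parts of
$\Tr[\widehat\Phi E]=\widehat\Phi(x,y)$. By Hoeffding's inequality, each empirical mean errs
by more than $\eps/(2M)$ with probability at most
$2e^{-T_2\eps^2/(8M^2)}\le\delta/(4M^2)$. There are at most $2M^2$ means. So, except with
probability $\delta/2$, their squared errors add up to at most $\eps^2/2$.

Adding~\eqref{eq:tail}, we get $\norm{\Phi-\widetilde\Phi}_2^2\le\eps^2$ with probability at
least $1-\delta$.
\end{proof}

\begin{remark}
The theorem for unitaries \cite[Theorem~3]{ADEP}, which allows controlled queries,
follows from Theorem~\ref{thm:main}. Let $U=\sum_{|x|\le d}\widehat U(x)\sigma_x$. Its
controlled version is $W=\sigma_0\otimes\frac{I+U}2+\sigma_3\otimes\frac{I-U}2$. The channel
$\Phi(\rho)=W\rho W^*$ has degree at most $2d+2$ and coefficients
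$\widehat\Phi(s,t)=\widehat W(s)\overline{\widehat W(t)}$. Write $\mathbf 0$ for the zero
string of length $n$. Since $\widehat W(0\mathbf 0)+\widehat W(3\mathbf 0)=1$,
\[
  \widehat U(x)=\widehat W(0x)-\widehat W(3x)
  =\sum_{b\in\{0,3\}}\big(\widehat\Phi(0x,b\mathbf 0)-\widehat\Phi(3x,b\mathbf 0)\big).
\]
Different $x$ use disjoint quadruples of coefficients. Hence learning $\Phi$ to error
$\eps/2$ gives $\widehat U$ to $\ell_2$-error $\eps$.
\end{remark}

\section{Bohnenblust--Hille inequalities from AM--GM}\label{sec:BH}

Nothing in this section is needed for Theorem~\ref{thm:main}. Let $f=\sum_Sc_Sz^S$ be
multilinear and let $a_j=\sqrt{\Inf_j(f)}$. If $c_S\ne0$ and $|S|=k\ge1$, then
\begin{equation}\label{eq:amgm}
  (k+1)\,|c_S|^{\frac{2k}{k+1}}\le\prod_{j\in S}a_j+\sum_{j\in S}\frac{|c_S|^2}{a_j}.
\end{equation}
This is AM--GM, because the $k+1$ terms on the right have product $|c_S|^{2k}$. Summed
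over all such $S$, the last sum becomes $\sum_ja_j$. Inequality~\eqref{eq:amgm} does the
work usually done by Blei's inequality~\cite{Blei}.

Below, $\norm{\widehat\Phi}_r$ and $\norm{\widehat T}_r$ are the $\ell_r$-norms of the arrays
of coefficients. The completely bounded norm $\norm T_{\mathrm{cb}}$ is the supremum of
$\norm{\sum\widehat T_{i_1,\dots,i_d}A_1(i_1)\cdots A_d(i_d)}_{\mathrm{op}}$ over matrices
$A_t(i)$ with entries in $\mathbb K$ and operator norm at most $1$. Padding with zeros
shows that they may be rectangular.

\BHthm*

\begin{proof}
(a) Normalize $\norm\Phi_{S_1\to S_\infty}=1$ and take $f=F/24^d$. By
Lemma~\ref{lem:channel}, $\sum_ja_j\le1$ and $|c_\emptyset|=|f(0)|\le1$. In particular
every $|c_S|$ is at most $1$, so $|c_S|^{2d/(d+1)}\le|c_S|^{2k/(k+1)}$ for $1\le k\le d$.
Summing~\eqref{eq:amgm} gives
\[
  \sum_S|c_S|^{\frac{2d}{d+1}}
  \le1+\frac12\Big(\prod_j(1+a_j)-1+\sum_ja_j\Big)\le1+\frac e2<3 .
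\]
Since $2d/(d+1)\ge1$, the claim follows.

(b) Normalize $\norm T_{\mathrm{cb}}=1$ and take $f=T$, with variables indexed by
$(s,i)\in[d]\times[n]$. We first show that $\sum_ia_{s,i}\le1$ for each $s$, using the
construction of \cite[Lemma~21]{ADEP}, which is credited there to an idea of Varopoulos.
Let $B_i$ be the slice $i_s=i$ of $\widehat T$, arranged as a matrix with rows
$(i_1,\dots,i_{s-1})$ and columns $(i_{s+1},\dots,i_d)$. Its Frobenius norm is $a_{s,i}$.
With the convention $0/0=0$, the matrices
\[
  A_t(i)=I_n^{\otimes(t-1)}\otimes\bra i\ \ (t<s),\qquad
  A_s(i)=\overline{B_i}/a_{s,i},\qquad
  A_t(i)=\ket i\otimes I_n^{\otimes(d-t)}\ \ (t>s)
\]
are contractions, and $A_1(i_1)\cdots A_d(i_d)$ is the scalar
$\overline{\widehat T_{i_1,\dots,i_d}}/a_{s,i_s}$. Inserting them in the definition of
$\norm T_{\mathrm{cb}}$ gives $\sum_ia_{s,i}\le1$. Summing~\eqref{eq:amgm} now yields
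\[
  (d+1)\sum_{i_1,\dots,i_d}|\widehat T_{i_1,\dots,i_d}|^{\frac{2d}{d+1}}
  \le\prod_{s=1}^d\sum_ia_{s,i}+\sum_{s=1}^d\sum_ia_{s,i}\le1+d . \qedhere
\]
\end{proof}

\end{document}
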